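# Beyond Pure Equilibria: Sharp Ranking Guarantees under Strategic Post-Training

Claude

*Autonomous unpublished manuscript*

## Abstract

Chen, Zhang and Hardt (2026) model a leaderboard as a game in which developers pay to inflate their scores. Their main theorem is a dichotomy. If no developer profits from overtaking its neighbor, zero effort is the only pure equilibrium and the ranking is correct. Otherwise no pure equilibrium exists, and the theorem gives no ranking guarantee. We replace this dichotomy with sharp bounds that hold in every mixed equilibrium and at every level of tune-before-test. Let $\kappa\le1$ be the fraction of each reward gap that the cost of overtaking covers. For convex rewards and any number of developers, the expected Kendall correlation between the leaderboard and latent quality is at least $\kappa^2$, and this is attained. For arbitrary rewards, we determine the exact worst-case spending on benchmark-specific training. At $\kappa=1$ we recover the original theorem, with uniqueness strengthened from pure to coarse correlated equilibria.

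## 1 Introduction

Developers can raise a benchmark score by training on the test task, without improving the underlying model. Chen, Zhang and Hardt (2026), henceforth CZH, formalize the resulting competition. A designer fine-tunes all submissions by the same amount, a protocol called *tune-before-test* (TbT), and developers choose how much benchmark-specific effort to add. CZH show that a pure equilibrium exists exactly when overtaking a neighbor never pays. That equilibrium has zero effort and ranks the models correctly (their Proposition 4.5 and Theorem 4.6).

One close pair of models is enough to violate this condition, and the designer may be unable to afford the tuning that restores it. This paper determines what the leaderboard still guarantees in that case.

### 1.1 Our Results

Our first result concerns order. Under a mild nondegeneracy condition, a more capable model has a stochastically larger score in every mixed equilibrium (Proposition 4.5).

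Our main result quantifies the remaining error (Theorem 4.6). Incentives that TbT fails to deter accumulate from the bottom of the leaderboard upward, like work in a queue. The sum of these *backlogs* bounds total spending for every reward vector. For a class of rewards that includes all convex ones, the expected Kendall correlation is at least $\kappa^2$. For instance, if overtaking costs at least 90% of what it gains, at most 9.5% of the pairs are inverted in expectation, however many models compete.

These bounds are sharp (Theorem 4.7). The spending bound is attained for every reward vector, and the bound $\kappa^2$ is attained for every number of models. Without a restriction on rewards, no positive bound on the correlation depends only on $\kappa<1$.

Finally, we show that under linear rewards it suffices to deter overtaking on average (Corollary 5.1). We also give guarantees for developers who learn over time and need not reach a Nash equilibrium (Theorem 5.2).

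### 1.2 Related Work

The model is due to CZH, and TbT to Zhang et al. (2025). Other recent models of leaderboard competition have smooth payoffs and pure equilibria. Raman et al. (2026) study investment across several capabilities, and Qiu et al. (2026) study private types with noisy scores. Liu et al. (2022) study strategic ranking with a continuum of agents.

The follower game is a complete-information all-pay contest with head starts and heterogeneous prizes. For identical prizes, Siegel (2009) characterizes payoffs and Siegel (2014) constructs equilibria with head starts. For top-$k$ rewards, our payoff formula agrees with his. Asymmetric contests with heterogeneous prizes have been solved for special prize sequences: arithmetic (Bulow and Levin, 2006), geometric or quadratic (Xiao, 2016), and two prizes (Xiao, 2018). Olszewski and Siegel (2016) obtain approximately assortative outcomes in large contests under strict single crossing.

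Stochastic ordering of scores is familiar from the solved cases, and we borrow from this literature the technique of comparing players at the ends of their supports. Our contribution is to bound the ranking error without solving for the equilibrium. This lets us handle general rewards, any finite number of players, and weak single crossing.

Several other tools are standard. The existence proof follows Dasgupta and Maskin (1986) and Reny (1999). The backlog obeys the queueing recursion of Lindley (1952). Theorem 5.2 uses the marginalization argument of Cai et al. (2016) and randomized deviations in the style of Syrgkanis and Tardos (2013).

## 2 Preliminaries

**Capability, effort, and score.** There are $n\ge2$ developers with capabilities $\theta_1>\dots>\theta_n$. A model of capability $\theta$ that receives total benchmark-specific effort $e\ge0$ scores $v(\theta,e)\in[0,1]$.

**Leaderboard rewards.** Rank $r$ earns $R_r$, where $R_1\ge\dots\ge R_n\ge0$. Write $g_i=R_i-R_{i+1}$ and $V=R_1-R_n$. We call the rewards

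- *linear* if all $g_i$ equal some $g>0$;
- *convex* if $g_i$ is nonincreasing in $i$;
- *top-heavy* if $(R_i-R_n)/(n-i)$ is nonincreasing in $i<n$.

Each class is contained in the next. Winner-take-all, geometric and power-law rewards are convex.

**Ranking accuracy.** Let $N_i$ be the number of less capable models ranked above model $i$. The number of inverted pairs is $\sum_iN_i$, and the Kendall correlation is $\tau=1-2\sum_iN_i/\binom n2$.

## 3 The Ranking Game

The designer commits to a TbT level $\Delta\ge0$. The developers, who know all capabilities, then simultaneously choose efforts $e_i\ge0$. Developer $i$ scores $X_i=v(\theta_i,\Delta+e_i)$ and receives
$$U_i=R_{\operatorname{rank}(i)}-c(e_i).$$
As in CZH's theorem, ties go to the more capable model. An *equilibrium* is a Nash equilibrium of this follower game, possibly in mixed strategies.

The *baseline score* of developer $i$ is $s_i=v(\theta_i,\Delta)$. For $i<n$, the *overtaking cost* is
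$$d_i=\inf\{c(e):v(\theta_{i+1},\Delta+e)>s_i\},\qquad \inf\emptyset=\infty.$$

## 4 Mixed Equilibria of the Follower Game

How much of the capability order survives when overtaking pays? We first compare score distributions, and then bound spending and ranking error.

### 4.1 Assumptions and Score Costs

**Assumption 4.1 (Cost).** The function $c$ is nondecreasing and convex, with $c(0)=0$ and $c(e)>0$ for $e>0$.

**Assumption 4.2 (Score).** The function $v$ is continuous and satisfies:

- **C1.** It is strictly increasing in $\theta$.
- **C2.** It is nondecreasing and concave in $e$.
- **C3.** Let $e^{\rm req}(s;\theta)=\inf\{e\ge0:v(\theta,e)\ge s\}$. For $\theta'>\theta$, the gap $e^{\rm req}(s;\theta)-e^{\rm req}(s;\theta')$ is nondecreasing in $s$ wherever its first term is finite.

These are CZH's assumptions, and we impose them throughout. We have only made positivity of $c$ explicit. Their uniqueness claim needs it too, since free effort creates further pure equilibria.

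Two statements also use a nondegeneracy condition:

> **(N)** Either $v$ is strictly increasing in $e$, or no two ranks share a reward strictly between $R_n$ and $R_1$.

Condition (N) holds for all rewards under CZH's scaling law. It holds for all $v$ if the rewards are top-$k$, top-heavy or strictly decreasing.

**Definition 4.3 (Deterrence ratio and backlog).** The *deterrence ratio* is $\kappa=\min\{1,\min_{i:g_i>0}d_i/g_i\}$. The *backlogs* are
$$B_n=0,\qquad B_i=\max\{0,\;B_{i+1}+g_i-d_i\}.$$

Unrolling the recursion gives
$$B_i=\max_{i\le j\le n}\sum_{k=i}^{j-1}(g_k-d_k)\le(1-\kappa)(R_i-R_n).\tag{1}$$
CZH's condition for a pure equilibrium is $\kappa=1$, which holds exactly when every backlog vanishes.

Let $I_i$ be the set of scores available to developer $i$, and let $C_i(x)$ be its least cost of scoring $x\in I_i$.

**Lemma 4.4 (Ordered score costs).** Each $I_i$ is an interval with minimum $s_i$. Each $C_i$ is continuous, convex and strictly increasing, with $C_i(s_i)=0$ and compact sublevel sets. Each $d_i$ is positive. For $i<j$:

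1. Every point of $I_j\cap[s_i,\infty)$ is a non-maximal point of $I_i$.
2. The difference $C_j-C_i$ is nondecreasing on $I_j\cap[s_i,\infty)$.
3. If $x\in I_j$ and $x>s_i$, then $C_j(x)\ge C_i(x)+d_i+\dots+d_{j-1}$.

### 4.2 Order Properties of Mixed Equilibria

CZH's Proposition 4.3 says that pure equilibria respect the capability order. The following extends it to all equilibria.

**Proposition 4.5 (Stochastic order).** Assume (N). In every equilibrium, $\Pr(X_i>x)\ge\Pr(X_j>x)$ for all $i<j$ and all $x$.

*Proof sketch.* The stronger developer can copy the weaker one's highest score, which bounds their payoff difference from below. If the order failed, the weaker developer could copy a lower score of the stronger one and violate that bound. Tied rewards need a separate local argument. The full proof is in Appendix A.

### 4.3 Spending and Ranking Accuracy

**Theorem 4.6 (Guarantees at every TbT level).** Fix any $\Delta\ge0$.

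**(a)** An equilibrium exists. If $\kappa=1$, zero effort is the only equilibrium. If $\kappa<1$, no equilibrium is pure.

**(b)** In every equilibrium, developer $i$ has expected utility at least $R_i-B_i$, and
$$\sum_i\mathbb E\,c(e_i)\le\sum_iB_i.$$

**(c)** Under (N), every equilibrium satisfies
$$\mathbb E[R_i-R_{i+N_i}]\le B_i\quad\text{for all }i.$$
Moreover, if $g_k>0$, the top $k$ models form the set $\{1,\dots,k\}$ with probability at least $1-B_k/g_k$.

**(d)** For top-heavy rewards, every equilibrium satisfies
$$\mathbb E\,\tau\ge\kappa^2.$$

*Proof sketch.* Copying the highest score of any weaker developer yields the backlog recursion, and hence (b). At its own lowest score, developer $i$ loses to every stronger model, by Proposition 4.5. It still earns at least $R_i-B_i$ there, so few weaker models can exceed that score. This gives (c). A second use of Proposition 4.5 bounds how often such a model actually beats $i$, and gives (d).

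The next theorem shows that these guarantees cannot be improved. Given $d_1,\dots,d_{n-1}\in(0,\infty)$, the *head-start instance* has
$$c(e)=e,\qquad v(\theta,e)=1-\exp(-\theta-e),\qquad\theta_i-\theta_{i+1}=d_i.$$
It satisfies all our assumptions, and its overtaking costs are the $d_i$.

**Theorem 4.7 (Sharpness).**

**(a)** For any rewards, every equilibrium of the head-start instance gives developer $i$ exactly $R_i-B_i$. Its total expected cost is exactly $\sum_iB_i$.

**(b)** For every $n$ and $\kappa\in(0,1]$, the head-start instance with $R_r=n-r$ and $d_i=\kappa$ has an equilibrium with $\mathbb E\,\tau=\kappa^2$.

**(c)** Fix strictly decreasing rewards. Over all instances with given finite overtaking costs, and all their equilibria, the supremum of the expected number of inverted pairs is
$$\sum_{i<n}\frac{B_i}{g_i}+O\Big(\sum_iB_i^2\Big)\quad\text{as }\max_iB_i\to0.$$
The implied constant depends only on the rewards.

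**(d)** For every $n$ and $\kappa\in(0,1)$, some instance with strictly decreasing rewards and deterrence ratio $\kappa$ has $\mathbb E\,\tau\le\frac2n\ln\frac2{1-\kappa}$ in every equilibrium.

The rewards in (d) mainly penalize last place. On a large leaderboard with such rewards, even a small shortfall in deterrence can erase almost all correlation with capability.

## 5 Partial Tune-before-Test Still Protects the Ranking

Each $d_i$ is nondecreasing in $\Delta$ (CZH, Lemma 5.2). Every bound in Theorem 4.6 therefore improves monotonically with tuning.

### 5.1 How Much Deterrence Is Needed?

For top-heavy rewards, a target correlation $\tau_0$ is met as soon as $\kappa\ge\sqrt{\tau_0}$. The backlogs can certify much more, because a well-separated pair absorbs the incentives that accumulate below it.

**Corollary 5.1 (Deterrence on average).** For linear rewards, every equilibrium has $\mathbb E N_i\le B_i/g$. In particular:

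**(a)** If every $w$ consecutive overtaking costs sum to at least $wg$, then $\mathbb EN_i\le w-1$ for all $i$, and $\mathbb E\,\tau\ge1-4(w-1)/n$.

**(b)** Suppose the $d_i$ are drawn i.i.d. before play, with mean $\mu>g$ and variance $\sigma^2<\infty$. Then the bound $\sum_iB_i/g$ on the expected number of inverted pairs has mean at most
$$\frac{(n-1)\sigma^2}{2g(\mu-g)}.$$

In (b), a pure equilibrium exists with probability $\Pr(d_1\ge g)^{n-1}$, which is exponentially small whenever $\Pr(d_1<g)>0$. The expected correlation is nevertheless $1-O(1/n)$.

### 5.2 TbT Constrains Learning Dynamics

Developers may keep reacting to one another without converging. A joint distribution of efforts is an *$\eta$-coarse correlated equilibrium* ($\eta$-CCE) if no developer gains more than $\eta$ by switching to a fixed effort. A CCE is the case $\eta=0$. If every developer has average regret at most $\eta$ in repeated play, the empirical distribution of play is an $\eta$-CCE.

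**Theorem 5.2 (Guarantees without convergence).**

**(a)** For any rewards, if $\kappa=1$, then zero effort is the only CCE.

**(b)** For linear rewards, every CCE satisfies $\sum_i\mathbb E\,c(e_i)\le\sum_iB_i$ and $\mathbb EN_i\le B_i/g$.

**(c)** Let the rewards be convex, let $g_k>0$, and put $\beta=\max_{i:g_i>0}B_i/g_i$. In every $\eta$-CCE, the first $k$ places go to models $1,\dots,k$ in this order, except with probability at most
$$\frac{2\beta V+\sqrt{2n\eta V}}{g_k}.$$

For winner-take-all rewards, part (c) says that the wrong model wins in at most a fraction $2(1-\kappa)+\sqrt{2n\eta/V}$ of the rounds.

## 6 Conclusion, Limitations and Future Work

A leaderboard without a pure equilibrium can still be informative. For top-heavy rewards, its accuracy degrades continuously as deterrence weakens, and $\kappa^2$ is the exact worst case.

Like CZH, we assume noiseless scores and capabilities that developers know. Proposition 4.5 and Theorem 4.6(c) are proved only under (N), and we do not claim that Theorem 5.2(c) is tight. For a general fixed vector of strictly decreasing rewards, we determine the worst-case ranking error only to first order in the backlogs. Its exact value remains open.

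## Appendix A: Proofs for Section 4

### Proof of Lemma 4.4

Assumption 4.1 makes $c$ a continuous increasing bijection of $[0,\infty)$. By C2, $v(\theta_i,\cdot)$ increases strictly until it becomes constant, if it ever does. Hence the least additional effort $E_i(x)$ needed for score $x$ is continuous, convex and strictly increasing on the interval $I_i$. The same holds for $C_i=c\circ E_i$. A sublevel set of $C_i$ is the continuous image of a compact interval of efforts.

Let $x=v(\theta_j,\Delta+e)\ge s_i$. By C1, $x<v(\theta_i,\Delta+e)$, which proves item 1.

If such an $x$ exists, then $I_i$ is not a single point, so $v(\theta_i,\cdot)$ is strictly increasing on $[0,\Delta]$. Since also $x>s_j$, we have $E_k(x)=e^{\rm req}(x;\theta_k)-\Delta$ for $k=i,j$. By C1 and C3, $E_j-E_i$ is nonnegative and nondecreasing. Between any two scores, therefore, $j$ adds at least as much effort as $i$ and starts from a weakly higher effort. Convexity and monotonicity of $c$ give item 2.

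If $I_{k+1}$ contains a score above $s_k$, then $d_k=C_{k+1}(s_k)>0$. Otherwise $d_k=\infty$. For $x$ as in item 3 and $i\le k<j$, items 1 and 2 give
$$C_{k+1}(x)-C_k(x)\ge C_{k+1}(s_k)=d_k.$$
Summing over $k$ proves item 3. ∎

### Notation and an imitation inequality

Using more effort than a score requires is strictly dominated. For Nash equilibria we may thus let developers choose scores directly. Scores outside the compact interval
$$[s_i,z_i]=\{x\in I_i:C_i(x)\le V+1\}$$
are strictly dominated by $s_i$.

For a given equilibrium we use the following notation.

| Symbol | Meaning |
|---|---|
| $u_i$ | expected utility of developer $i$ |
| $F_i$ | distribution function of $X_i$ |
| $\ell_i,\ t_i$ | smallest and largest points of the support of $X_i$ |
| $W_i(x)$ | expected reward of $i$ when it scores $x$ |

We have $W_i(x)\le u_i+C_i(x)$ on $I_i$, with equality at best responses. The score $X_i$ is almost surely a best response. In particular, every atom is one.

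**Lemma A.1.** If $i<j$ and $t_j\ge s_i$, then $u_i+C_i(t_j)\ge u_j+C_j(t_j)$.

*Proof.* Let $y\le t_j$ be a best response of $j$. When $i$ scores $t_j$, it beats $j$ almost surely. Any third developer who is ahead of $i$ at $t_j$ is also ahead of $j$ at $y$. Hence
$$u_i+C_i(t_j)\ge W_i(t_j)\ge W_j(y)=u_j+C_j(y).$$
Let $y\to t_j$. ∎

### Proof of Proposition 4.5

It suffices to treat $j=i+1$. Suppose $F_i(z)>F_j(z)$ for some $z$, so that $s_i\le z<t_j$. Let $S$ be the set of best responses $x\le z$ of $i$ with $F_i(x)>F_j(z)$. Then
$$\Pr(X_i\in S)\ge F_i(z)-F_j(z)>0.$$

**A violation forces tied rewards.** Fix $x\in S$, and note that $s_j<x<t_j$. Define
$$K=\#\{k<i:X_k\ge x\}+\#\{k>j:X_k>x\},\qquad A=\mathbb ER_{K+2},\qquad D=\mathbb Eg_{K+1}.$$
By independence, $W_i(x)=A+DF_j(x)$, and $W_j(x')\ge A+DF_i(x)$ for every available $x'>x$. Letting $x'\downarrow x$ gives
$$A+DF_i(x)\le u_j+C_j(x)\le u_i+C_i(x)=A+DF_j(x).$$
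The middle inequality follows from Lemma A.1 and Lemma 4.4(2).

Since $F_i(x)>F_j(x)$, we get $D=0$ and $u_j+C_j(x)=A$. As a sum of independent indicators, $K$ has support equal to an integer interval $[k_0,k_1]$. Thus
$$R_{k_0+1}=\dots=R_{k_1+2}=:R^*,\qquad u_j+C_j(x)=R^*.\tag{2}$$

We have $R^*>R_n$, because $u_j\ge R_n$ and $C_j(x)>0$. We have $R^*<R_1$, because $j$ has a best response $y>x$ and $u_j+C_j(y)\le R_1$. So two ranks share an intermediate reward. By (N), $v$ must be strictly increasing in effort. Every developer can therefore raise any available score slightly.

**An atom of developer $i$.** By (2) and strict monotonicity of $C_j$, the set $S$ is finite. Choose $x\in S$ to be an atom of $X_i$. Among the developers other than $i$ and $j$, let

- $L$ consist of those with $t_k>x$;
- $P$ consist of those with $t_k=x$ and an atom at $x$;
- $T$ consist of those with $t_k=x$ and no atom at $x$.

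Put $h=|L|+|P|+2$. Let $\mathcal E$ be the event that $j$ and all of $L$ score above $x$, while $i$ and all of $P$ score exactly $x$. This event has positive probability.

The least capable member of $P\cup\{i\}$ has $x$ as a best response. On $\mathcal E$ its rank is $h$, and an arbitrarily small raise gives it rank at most $|L|+2$. A raise never lowers its reward, so $R_h=R_{|L|+2}$. Since $|L|\le k_1\le|L|+|P|$, both rewards equal $R^*$. Let $m\ge1$ be the least integer with $R_{h+m}<R^*$.

**Incentives just below the atom.** For $y<x$, put $Z(y)=\#\{k\in T:X_k>y\}$. If $y$ is close to $x$ and $j$ scores just above $y$, its rank is at most $h+Z(y)$. Hence $u_j+C_j(y)\ge R^*-V\Pr(Z(y)\ge m)$. By (2) and convexity of $C_j$,
$$V\Pr(Z(y)\ge m)\ge C_j(x)-C_j(y)\ge\frac{C_j(x)}{x-s_j}\,(x-y).\tag{3}$$

In particular, $T$ is nonempty. Fix $k\in T$, and let $Z'(y)$ be the count $Z(y)$ with $k$ omitted. Let $y\uparrow x$ along best responses of $k$ with $y<x$.

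On $\mathcal E\cap\{Z'(y)\ge m-1\}$, developer $k$ has rank at least $h+m$ at score $y$, and rank at most $|L|+2$ just above $x$. The two events are independent. Optimality of $y$ therefore gives
$$\Pr(\mathcal E)\,\Pr(Z'(y)\ge m-1)\,(R^*-R_{h+m})\le C_k(x)-C_k(y)=O(x-y).$$
The last step holds because $C_k$ is convex and $x$ is interior to $I_k$.

If $Z(y)\ge m$, then either $X_k>y$ and $Z'(y)\ge m-1$, or some $l\in T\setminus\{k\}$ and $m-1$ other members of $T\setminus\{k\}$ exceed $y$. A union bound and independence give
$$\Pr(Z(y)\ge m)\le\Pr(Z'(y)\ge m-1)\sum_{l\in T}\Pr(X_l>y).$$
The sum tends to zero by the definition of $T$. So the right side is $o(x-y)$, which contradicts (3). ∎

### Proof of Theorem 4.6

**Part (a): existence.** Restrict each $[s_i,z_i]$ to a finite grid, take an equilibrium of the finite game, and let the mesh tend to zero. Along a subsequence, the strategies converge weakly to a profile $\pi$, and the utilities converge to numbers $w_i\ge R_n$.

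Let $\underline U_i\le U_i$ be the utility of $i$ if it loses all ties. This function is bounded and lower semicontinuous in the score profile. Approximating $x\in[s_i,z_i]$ by grid points gives $w_i\ge\underline U_i(x,\pi_{-i})$.

We claim that also $w_i\ge U_i(x,\pi_{-i})$. There are three cases.

- If $x<z_i$, apply the previous inequality to $x'\downarrow x$.
- If $x=z_i=\max I_i$, no weaker developer can reach $x$, by Lemma 4.4(1). So $U_i=\underline U_i$ at $x$.
- Otherwise $C_i(x)=V+1$, and $U_i(x,\pi_{-i})<R_n\le w_i$.

Thus $w_i\ge\sup_xU_i(x,\pi_{-i})\ge U_i(\pi)$. The sum $\sum_iU_i=\sum_iR_i-\sum_iC_i(x_i)$ is continuous, so $\sum_iw_i=\sum_iU_i(\pi)$. All the inequalities are therefore equalities, and $\pi$ is an equilibrium.

**Part (a): the case $\kappa=1$.** Suppose that developers $j+1,\dots,n$ exert zero effort. Whatever the stronger developers do, zero effort gives $j$ exactly $R_j$.

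Positive effort gives strictly less. If $j=1$ or $X_j\le s_{j-1}$, the rank is unchanged and the cost is positive. Otherwise let $k<j$ be the least index with $X_j>s_k$. Then the rank of $j$ is at least $k$, and by Lemma 4.4(3) its cost is at least
$$C_k(X_j)+d_k+\dots+d_{j-1}>R_k-R_j.$$
So zero effort is an equilibrium, and downward induction on $j$ shows that it is the only one.

**Part (a): the case $\kappa<1$.** Some $i$ has $d_i<g_i$, so developer $i+1$ profitably deviates from the zero profile. Now consider a pure profile with $x_i>s_i$ for some $i$. The least capable developer with score $x_i$ is above its own baseline, and can lower its score slightly without losing rank. Hence no equilibrium is pure.

**Part (b).** We show $u_i\ge R_i-B_i$ by downward induction on $i$. If $t_j\le s_i$ for all $j>i$, which includes the case $i=n$, zero effort earns $R_i$. Otherwise choose $j>i$ with $t_j>s_i$. Lemma A.1, Lemma 4.4(3) and the induction hypothesis give
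$$u_i\ge u_j+\sum_{k=i}^{j-1}d_k\ge R_i-B_j-\sum_{k=i}^{j-1}(g_k-d_k)\ge R_i-B_i.\tag{4}$$
The total expected cost equals $\sum_i(R_i-u_i)$, which is at most $\sum_iB_i$.

**Part (c).** Let $M_i=\#\{j>i:X_j>\ell_i\}$, so that $N_i\le M_i$ almost surely. By Proposition 4.5, every stronger developer scores at least $\ell_i$ almost surely. Hence $W_i(\ell_i)=\mathbb ER_{i+M_i}$.

The score $\ell_i$ is a best response. This is clear if it is an atom. Otherwise $F_k(\ell_i)\le F_i(\ell_i)=0$ for all $k<i$. Since $i$ already wins ties against weaker developers, $W_i$ is then right-continuous at $\ell_i$, and best responses approach $\ell_i$ from above.

Together with (b), this gives
$$\mathbb E[R_i-R_{i+M_i}]+C_i(\ell_i)=R_i-u_i\le B_i,\tag{5}$$
which proves the first claim. It also gives $g_k\Pr(M_k\ge1)\le B_k$. When $M_k=0$, models $1,\dots,k$ score at least $\ell_k$ and all others score at most $\ell_k$. They therefore occupy the top $k$ places.

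**Part (d).** Under top-heavy rewards, $R_i=R_{i+1}$ implies $R_i=R_n$, so (N) holds. For $i<j$, put $q_{ij}=\Pr(X_j>\ell_i)$. We first show that
$$\sum_{j>i}q_{ij}=\mathbb EM_i\le(1-\kappa)(n-i).\tag{6}$$

Top-heaviness gives $R_i-R_{i+m}\ge\frac m{n-i}(R_i-R_n)$ for $0\le m\le n-i$. If $R_i>R_n$, then (6) follows from (5) and (1). If $R_i=R_n$, then (5) gives $u_i\le R_n\le u_j$ for all $j$. The first inequality of (4) then rules out $t_j>s_i$ for $j>i$, so $M_i=0$.

Next let $X_j'$ be an independent copy of $X_j$. By Proposition 4.5 and symmetry,
$$\begin{aligned}\Pr(X_j>X_i)&=\int_{x>\ell_i}F_i(x-)\,dF_j(x)\le\Pr(X_j>\ell_i,\ X_j>X_j')\\&\le\tfrac12\Pr\big(\max\{X_j,X_j'\}>\ell_i\big)=\tfrac12\big(1-(1-q_{ij})^2\big).\end{aligned}\tag{7}$$
Summing over pairs, and using Cauchy–Schwarz and (6), we obtain
$$\binom n2\mathbb E\,\tau\ge\sum_{i<j}(1-q_{ij})^2\ge\sum_{i<n}(n-i)\kappa^2=\binom n2\kappa^2.\qquad∎$$

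### Proof of Theorem 4.7

In the head-start instance, measure scores on the scale $\theta+\Delta+e$. Then $I_i=[s_i,\infty)$, $C_i(x)=x-s_i$ and $s_i-s_{i+1}=d_i$.

**Part (a).** By scoring just above $t_i$, developer $i+1$ earns at least the expected reward that $i$ earns at any score up to $t_i$. Taking best responses of $i$ that tend to $t_i$ gives
$$u_i\le u_{i+1}+d_i.\tag{8}$$
Also $u_i\le R_i$, by (5). Hence $b_i=R_i-u_i$ satisfies $b_n\ge0$ and $b_i\ge\max\{0,b_{i+1}+g_i-d_i\}$. Induction gives $b_i\ge B_i$, and Theorem 4.6(b) gives the reverse inequality.

**Part (b).** Shift the scale so that $s_i=\kappa(n-i)$. Let developer $i$ play $s_i$ with probability $\kappa$, and otherwise a uniform score in $(s_1,n-1]$.

For $x\in(s_1,n-1]$, every $F_k(x)$ equals $x/(n-1)$, so $W_i(x)=x$. Higher scores earn $n-1$. For $s_i\le x\le s_1$,
$$W_i(x)\le\kappa\big(\#\{k:s_k\le x\}-1\big)\le x,$$
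with equality at $x=s_i$. So the utility $W_i(x)-x+s_i$ is at most $s_i$, with equality at every score played. The profile is thus an equilibrium.

Each pair is inverted with probability $\kappa(1-\kappa)+(1-\kappa)^2/2=(1-\kappa^2)/2$. Hence $\mathbb E\,\tau=\kappa^2$.

**Two identities.** For strictly decreasing rewards, we claim that every equilibrium of the head-start instance satisfies, for all $i<j$,
$$\mathbb E[R_i-R_{i+M_i}]=B_i,\qquad\Pr(X_j>X_i)=q_{ij}-q_{ij}^2/2.\tag{9}$$

Let $y>s_i$ be a best response of $j$. Summing (8) gives $u_i-s_i\le u_j-s_j$. Therefore
$$W_i(y)\le u_i+y-s_i\le u_j+y-s_j=W_j(y).$$
Let $K$ count the developers other than $i$ who are ahead of $j$ at $y$. Put $A=\mathbb ER_{K+2}$ and $D=\mathbb Eg_{K+1}>0$. Then $W_j(y)=A+DF_i(y-)$ and $W_i(y)\ge A+DF_j(y)$. With Proposition 4.5, this yields
$$F_j(y)\le F_i(y-)\le F_j(y-).$$

So $X_j$ has no atom above $s_i$, and $F_i(y-)=F_j(y)$ for $F_j$-almost every $y>s_i$. Substituting into the integral in (7) proves the second identity.

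Moreover, $X_j$ has no mass in $(s_i,\ell_i]$, since $F_i(y-)=0$ there while $F_j(X_j)>0$ almost surely. This holds for all $j>i$, so $W_i(s_i)=W_i(\ell_i)$. Since $\ell_i$ is a best response, $C_i(\ell_i)=0$. The first identity now follows from (5) and part (a).

**Part (c).** Put $m_i=\mathbb EM_i$. In any instance, (5) and independence give
$$1-B_i/g_i\le\Pr(M_i=0)\le\exp(-m_i).$$
Hence $\mathbb EN_i\le m_i\le B_i/g_i+O(B_i^2)$.

In the head-start instance, (9) and $\Pr(M_i\ge2)\le m_i^2/2$ give
$$B_i\le g_im_i+Vm_i^2/2,\qquad\mathbb EN_i\ge m_i-m_i^2/2.$$
Since $m_i=O(B_i)$, we get $\mathbb EN_i\ge B_i/g_i-O(B_i^2)$. Summing over $i$ proves the claim.

**Part (d).** Take $g_{n-1}=1$ and $g_i=(1-\kappa)/(2n)$ for $i<n-1$. Use the head-start instance with $d_i=\kappa g_i$.

For $i<n$ we have $B_i\ge1-\kappa$ and
$$R_i-R_{i+M_i}\le(1-\kappa)/2+\mathbf 1\{M_i=n-i\}.$$
By (9), $\prod_{j>i}q_{ij}\ge(1-\kappa)/2$. Using (9) again, together with $(1-q)^2\le-\ln q$, we get
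$$\binom n2\mathbb E\,\tau=\sum_{i<j}(1-q_{ij})^2\le(n-1)\ln\frac2{1-\kappa}.\qquad∎$$

## Appendix B: Proofs for Section 5

### Proof of Corollary 5.1

The bound $\mathbb EN_i\le B_i/g$ is Theorem 4.6(c).

For (a), split each sum in (1) into blocks of length $w$ and a remainder. The blocks are nonpositive, and the remainder is at most $(w-1)g$.

For (b), we use the following inequality of Kingman (1962). A random walk started at zero, with i.i.d. steps of mean $-a<0$ and variance $\sigma^2$, has expected supremum at most $\sigma^2/(2a)$. By (1), $B_i$ is the maximum of an initial segment of such a walk, with $a=\mu-g$. Sum over $i<n$. ∎

### Proof of Theorem 5.2

**Part (a).** The proof of Theorem 4.6(a) showed that, once developers $j+1,\dots,n$ exert zero effort, zero effort is strictly best for $j$ against every profile of the stronger developers. If they exert zero effort almost surely in a CCE, the constraint for deviating to zero thus forces $e_j=0$ almost surely. Downward induction on $j$ finishes the proof.

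**Part (b).** Let $w_i$ be the utilities in a CCE, and let $\pi$ be the product of its marginals. A linear reward equals $R_n$ plus $g$ times the number of opponents beaten. The utility of a fixed deviation therefore depends only on the marginals, and
$$w_i\ge\sup_eU_i(e,\pi_{-i})\ge U_i(\pi).$$
Both $\sum_iw_i$ and $\sum_iU_i(\pi)$ equal $\sum_iR_i-\sum_i\mathbb E\,c(e_i)$. So equality holds throughout, and $\pi$ is an equilibrium.

The expected costs and $\mathbb EM_i$ depend only on the marginals, and $N_i\le M_i$ holds almost surely under any coupling. Now apply Theorem 4.6(b) and (5) to $\pi$.

**Part (c).** Put $t=\beta+\sqrt{\beta^2+2n\eta/V}$. Since $Vt\le2\beta V+\sqrt{2n\eta V}$, it suffices to bound the failure probability by $Vt/g_k$. This is trivial if $t>1$. If $t=0$, then $\eta=0$ and $\kappa=1$, and part (a) applies. So assume $\beta<t\le1$.

Let each $i<n$ deviate to an independent random effort with cost $\xi_i$. Here $\xi_i$ is zero with probability $1-t$, and otherwise uniform on $[0,tg_i]$. Let developer $n$ deviate to zero effort. The expected costs of these deviations sum to $t^2V/2$.

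Write $Y_i$ for the resulting score. The deviator's rank is at most $i+\#\{l>i:X_l>Y_i\}$. By convexity of the rewards, it earns at least $R_i-g_i\,\#\{l>i:X_l>Y_i\}$. Summing the $n$ CCE constraints gives
$$\mathbb E\sum_lH_l\le\frac{t^2V}2+n\eta,\qquad H_l:=c(e_l)-\sum_{i<l}g_i\Pr(Y_i<X_l\mid X_l).\tag{10}$$

If $l=1$ or $X_l\le s_{l-1}$, the sum in $H_l$ vanishes, so $H_l\ge0$. Otherwise let $p<l$ be the least index with $X_l>s_p$. The terms with $i<p$ vanish, and each term with $i>p$ is at most $g_i$. The term $i=p$ equals
$$g_p\Pr\big(\xi_p<C_p(X_l)\mid X_l\big)\le(1-t)g_p+C_p(X_l).$$
By Lemma 4.4(3) and (1),
$$c(e_l)\ge C_p(X_l)+\sum_{i=p}^{l-1}g_i-B_p.$$
Hence $H_l\ge tg_p-B_p\ge(t-\beta)g_p\ge0$. This also covers $g_p=0$, since convexity then gives $B_p=0$.

If the first $k$ places are wrong, some $i\le k$ is outranked by some $l>i$. For this $l$ we have $X_l>s_i$, so $p\le k$ and $H_l\ge(t-\beta)g_k$. By (10) and the choice of $t$, the failure probability is at most
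$$\frac{t^2V/2+n\eta}{(t-\beta)g_k}=\frac{Vt}{g_k}.\qquad∎$$
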